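# ALMOST SURE REGULARITY OF CONVEX MULTIFUNCTIONS WITH APPLICATIONS TO INFINITE SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In infinite dimensions a feasible convex system need not be metrically regular, and the exact regularity bound of a regular system need not equal the coderivative norm. We study when these failures have probability zero for all closed and convex multifunctions on separable Banach spaces. For any log-concave law of the right-hand side and any Banach space of perturbations we prove a dichotomy: either almost every feasible instance of every such multifunction is regular, or feasibility without regularity occurs with probability arbitrarily close to one. In the first case, if the law is Gaussian or has independent coordinates, the coderivative formula holds almost surely at all solutions simultaneously. For countable systems with independent log-concave right-hand sides and perturbations in $\ell_p$, $1<p\le\infty$, we decide explicitly which case occurs. We also find the optimal tail estimate for the exact bound, up to factors depending only on $p$. The finite-dimensional form of this result extends the Ball–Nazarov theorem on the maximal Gaussian perimeter of convex sets to all products of log-concave densities.

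**Key Words:** convex multifunctions, metric regularity, coderivatives, infinite systems, log-concave measures

**AMS Classification:** 49J53, 90C34, 60B11, 52A40

## 1 Introduction

Let $X$ and $Y$ be Banach spaces. A multifunction $G:X\rightrightarrows Y$ is *metrically regular* around $(\bar x,\bar y)\in\operatorname{gph}G$ if $d(x;G^{-1}(y))\le\kappa\, d(y;G(x))$ for some $\kappa>0$ and all $(x,y)$ near $(\bar x,\bar y)$. The infimum of such $\kappa$ is the *exact regularity bound* $\operatorname{reg}G(\bar x,\bar y)$. When the graph is closed and convex, the Robinson–Ursescu theorem [2] identifies this property with the condition $\bar y\in\operatorname{int}(\operatorname{rge}G)$.

For $\dim Y<\infty$ the picture is complete. Almost every point of the convex set $\operatorname{rge}G$ is interior, and at interior points one has the pointbased formula

$$\operatorname{reg}G(\bar x,\bar y)=\|D^*G^{-1}(\bar y,\bar x)\|;\tag{1.1}$$

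see [1, 3]. Both facts fail in infinite dimensions. Formula (1.1) was proved for linear semi-infinite and infinite systems in [4, 5], and by Ioffe and Sekiguchi [6] under a weak* closedness condition on the normalized multipliers. Mordukhovich and Nghia [1] weakened that condition and obtained an $\varepsilon$-coderivative formula valid at every interior point. They also showed that infinitely many equality constraints can destroy (1.1), even under a strong Slater condition.

This paper asks whether such failures are typical or exceptional. Let the right-hand side $w$ be random in a space $W$, and let its perturbations be measured in a Banach space $Y\subset W$. A closed and convex multifunction $F:X\rightrightarrows W$ generates the instances

$$F_w:X\rightrightarrows Y,\qquad F_w(x):=\{y\in Y\mid w+y\in F(x)\}.\tag{1.2}$$

We call $F$ *regular at* $w$ if $0\in\operatorname{int}_Y(\operatorname{rge}F_w)$. Two spaces are needed, since every probability measure on an infinite-dimensional separable Banach space charges a compact convex set, which has no interior.

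Here is a special case of our results. Let $W=\mathbb R^{\mathbb N}$ and $Y=\ell_2$. Let the coordinates $w_i$ be independent, with log-concave densities $\rho_i$ and distribution functions $\Phi_i$, and put $h_i:=\rho_i/\min\{\Phi_i,1-\Phi_i\}$. Then the following are equivalent, where $F$ ranges over closed and convex multifunctions on separable Banach spaces:

- every $F$ is regular at almost every $w\in\operatorname{rge}F$;
- for every $F$ and almost every $w$ at which $F$ is regular, $F_w$ satisfies (1.1) at $(x,0)$ for all $x\in F^{-1}(w)$;
- $\sum_i h_i(w_i)^4<\infty$ almost surely.

Thus one condition on the noise replaces both the constraint qualification and the compactness assumptions on multipliers.

The governing constant is the largest perimeter of a convex set with respect to the law of $w$. For the standard Gaussian measure on Euclidean $\mathbb R^n$ it has order $n^{1/4}$, by Ball [7] and Nazarov [8]. Nazarov also treated general covariances, and Livshyts [9] treated rotation invariant log-concave measures. Ball's estimate was applied to condition numbers in [10]. Related anti-concentration bounds for Gaussian maxima, including comparisons with the variance, appear in [11, 12]. To our knowledge, neither the almost sure theorems below nor the two-sided estimate for arbitrary products of log-concave densities has been published. Our lower bounds use random polyhedra, an idea of [8], together with the Gumbel-max device and the dense and sparse priors of Ingster's second-moment method [13].

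Section 2 contains preliminaries and the key concentration lemma. Section 3 proves the dichotomy and the almost sure validity of (1.1). Section 4 computes the constant for countable systems and isolates the contribution of the equality constraints. Throughout, $B_Y$ is the closed unit ball of $Y$, and $\mu^*$ denotes outer measure.

## 2 Preliminaries

For a closed and convex $G:X\rightrightarrows Y$ and $\varepsilon\ge0$, the inclusion $y^*\in D^*_\varepsilon G^{-1}(\bar y,\bar x)(x^*)$ means that

$$\langle y^*,y-\bar y\rangle-\langle x^*,x-\bar x\rangle\le\varepsilon\quad\text{for all }(x,y)\in\operatorname{gph}G.$$

The norm $\|D^*_\varepsilon G^{-1}(\bar y,\bar x)\|$ is the supremum of $\|y^*\|$ over such pairs with $\|x^*\|\le1$. The index $\varepsilon=0$ is omitted. By [1, Theorem 3.1],

$$\operatorname{reg}G(\bar x,\bar y)=\lim_{\varepsilon\downarrow0}\|D^*_\varepsilon G^{-1}(\bar y,\bar x)\|\quad\text{if }\bar y\in\operatorname{int}(\operatorname{rge}G).\tag{2.1}$$

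We fix the following data:

- a separable Fréchet space $W$, and a Banach space $Y$ continuously embedded in it;
- a Borel probability measure $\mu$ on $W$ that is *log-concave*, meaning that all its finite-dimensional continuous linear images are log-concave;
- a closed convex cone $P\subset W$, which models the inequality constraints.

A closed convex set $K\subset W$ is *admissible* if $K+P\subset K$. A multifunction $F:X\rightrightarrows W$ is *admissible* if $X$ is a separable Banach space, $\operatorname{gph}F$ is closed and convex, and $F(x)+P\subset F(x)$ for all $x$. For $P=\{0\}$ the last condition is void.

For $\xi\in W^*$ put $\|\xi\|_*:=\sup_{B_Y}\xi$, and let $P^\circ:=\{\xi\mid\xi\le0\text{ on }P\}$. Define the *depth* of $w\in K$ and the *perimeter constant* by

$$d_K(w):=\sup\{\varepsilon\ge0\mid w+\varepsilon B_Y\subset K\},\qquad \Gamma:=\sup_{K\text{ admissible},\ \varepsilon>0}\frac{\mu\{w\in K\mid d_K(w)<\varepsilon\}}{\varepsilon}.$$

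Let $\mathcal G$ be the family of functions $g=\max_{j\le N}(\xi_j-a_j)$ with $\xi_j\in P^\circ$, $\|\xi_j\|_*=1$ and $a_j\in\mathbb R$.

A nonempty admissible $K$ is a countable intersection of half-spaces $\{\xi_j\le a_j\}$ with $\xi_j\in P^\circ$. On $K$, the depth is the infimum of $(a_j-\xi_j)/\|\xi_j\|_*$ over those $j$ with $\|\xi_j\|_*>0$. Hence $d_K$ is Borel, and Fatou's lemma gives

$$\Gamma=\sup_{g\in\mathcal G,\ \varepsilon>0}\varepsilon^{-1}\mu\{-\varepsilon<g\le0\},\tag{2.2}$$

with $\sup\emptyset:=0$. We shall use Prékopa's theorem [14]: marginals of log-concave functions are log-concave, as are convolutions of log-concave measures.

**Lemma 2.1 (approximation of the range).** *The range of an admissible $F$ is $\mu$-measurable. For every $\delta>0$ there are $R>0$ and an admissible $K\subset F(RB_X)$ with $\mu(\operatorname{rge}F\setminus K)<\delta$.*

**Proof.** The range is analytic, and $F^{-1}$ has a $\mu$-measurable selection by the Jankov–von Neumann theorem [17]. Lusin's theorem gives a compact subset of $\operatorname{gph}F$ whose projection to $W$ misses less than $\delta$ of the range. Its closed convex hull is compact and lies in $\operatorname{gph}F$. If $K_0$ is the projection of this hull, take $K:=K_0+P$. $\triangle$

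The next lemma is the main tool of the paper. It says that a large density of a maximum at a single level forces a partial maximum to be exponentially concentrated.

**Lemma 2.2 (from large density to concentration).** *Let $(U_1,\dots,U_N)$ be a log-concave random vector with $\Pr(-\varepsilon<\max_jU_j\le0)>\lambda\varepsilon$ for some $\varepsilon,\lambda>0$. Then there are a nonempty $J\subset\{1,\dots,N\}$ and $t\in\mathbb R$ such that $Z:=\frac\lambda4(\max_{j\in J}U_j-t)$ satisfies*

$$\Pr(Z>k)\le e^{-k}\ \ (k\ge1),\qquad\Pr(Z<-k)\le e^{-2k}\ \ (k\ge0).\tag{2.3}$$

**Proof.** Choose $\eta>0$ with $\Pr(-\varepsilon<\max_jU_j<\eta)>\lambda(\varepsilon+\eta)$. This inequality persists after adding to $U$ an independent Gaussian vector with covariance $\delta^2I$, for small $\delta>0$. It suffices to prove (2.3) for these smoothed vectors with $t\in(-\varepsilon,\eta)$. Indeed, along some sequence $\delta\downarrow0$ the set $J$ is constant and $t$ converges, and bounds on open events pass to the limit.

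For the smoothed vector, $V(b):=\Pr(U_j\le b_j\text{ for all }j)$ is smooth on $\mathbb R^N$. Each partial derivative $v_j:=\partial_jV$ is positive, is nondecreasing in $b_i$ for $i\ne j$, and is log-concave by Prékopa's theorem. It is bounded by the density of $U_j$ at $b_j$, which tends to zero as $|b_j|\to\infty$. By the mean value theorem there is $a=(t,\dots,t)$ with $t\in(-\varepsilon,\eta)$ such that the numbers $\pi_j:=v_j(a)$ have sum $\pi\ge\lambda$.

For $k\ge0$ consider

$$\mathcal B_k:=\{b\in\mathbb R^N\mid v_j(b)\ge e^{-k}\pi_j\text{ for all }j\}.$$

This set is compact, contains $a$, and is closed under coordinatewise maxima. It therefore has a greatest element $b(k)\ge a$. Moreover,

$$v_j(b(k))=e^{-k}\pi_j\quad\text{for all }j,\tag{2.4}$$

since otherwise the $j$th coordinate could be increased without leaving $\mathcal B_k$.

By log-concavity, the set $\{(k,b)\mid b\in\mathcal B_k\}$ is convex. Hence each $b_j(\cdot)$ is concave and nondecreasing. Every point lies in $\mathcal B_k$ for large $k$, so $V(b(k))\to1$. Put $\beta:=\sum_j\pi_jb_j$. The chain rule and (2.4) give, for $k>0$,

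$$e^k\big(1-V(b(k))\big)=\int_0^\infty e^{-u}\beta'(u+k)\,du.$$

The right-hand side is nonincreasing in $k$, and the left-hand side has upper limit at most $1$ as $k\downarrow0$. Thus

$$1-V(b(k))\le e^{-k}.\tag{2.5}$$

Let $d:=b(1)-a\ge0$. For $k\ge1$, convexity gives $a+(b(k)-a)/k\in\mathcal B_1$, and so $b(k)\le a+kd$. It also gives $a+sd\in\mathcal B_s$ for $0\le s\le1$, whence

$$1\ge V(a+d)-V(a)\ge(1-e^{-1})\sum_j\pi_jd_j.$$

Therefore $\sum_j\pi_jd_j\le2$, and the set $J:=\{j\mid d_j\le4/\pi\}$ satisfies $\sum_{j\in J}\pi_j\ge\pi/2$.

For $j\in J$ and $k\ge1$ we have $b_j(k)\le t+4k/\lambda$, so (2.5) yields the first estimate in (2.3). The distribution function $\Psi$ of $\max_{j\in J}U_j$ is log-concave, with $\Psi(t)\le1$ and $\Psi'(t)\ge\sum_{j\in J}\pi_j\ge\lambda/2$. Hence $\Psi(t-4k/\lambda)\le e^{-2k}$, which is the second estimate. $\triangle$

## 3 Almost Sure Regularity of Closed and Convex Multifunctions

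The first theorem needs no independence. It shows that almost sure regularity is automatically quantitative and is decided by the variance constant

$$\varkappa:=\sup_{g\in\mathcal G}(\operatorname{Var}_\mu g)^{-1/2}\in[0,\infty].$$

**Theorem 3.1 (dichotomy for almost sure metric regularity).** *For every log-concave $\mu$ we have $\varkappa/6\le\Gamma\le7\varkappa$, and the following hold.*

**(i)** *If $\Gamma<\infty$, every admissible $F$ is regular at almost every $w\in\operatorname{rge}F$. If in addition $\operatorname{dom}F$ has diameter at most $R>0$, then*

$$\mu^*\Big\{w\in\operatorname{rge}F\ \Big|\ \sup_{x\in F^{-1}(w)}\operatorname{reg}F_w(x,0)>\tau\Big\}\le\frac{\Gamma R}{\tau}\quad\text{for all }\tau>0.\tag{3.1}$$

*No constant smaller than $\Gamma$ has this property.*

**(ii)** *If $\Gamma=\infty$, then for every $\delta>0$ there is an admissible $K$ with $\mu\{w\in K\mid d_K(w)=0\}\ge1-\delta$. Thus $F\equiv K$ is feasible but not regular with probability at least $1-\delta$.*

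**Proof.** Let $0<\lambda<\Gamma$. By (2.2) and Lemma 2.2, there is $g\in\mathcal G$ such that $Z=\lambda g/4$ satisfies (2.3). Then $\mathbb EZ^2\le1+4/e+1/2<3$, so $\operatorname{Var}g\le48/\lambda^2$. This proves $\Gamma\le7\varkappa$.

Conversely, if $g\in\mathcal G$ and $s>\sqrt{\operatorname{Var}g}$, then $\mu\{|g-\mathbb Eg|<2s\}\ge3/4$. Hence $\Gamma\ge3/(16s)$ by (2.2), and $\varkappa\le6\Gamma$.

Suppose $\Gamma<\infty$. Then $d_K>0$ almost everywhere on each admissible $K$, and Lemma 2.1 gives almost sure regularity. Assume now that $\operatorname{diam}(\operatorname{dom}F)\le R$ and $w+\varepsilon B_Y\subset\operatorname{rge}F$. Every $y^*\in D^*_\eta F_w^{-1}(0,x)(x^*)$ with $\|x^*\|\le1$ satisfies $\varepsilon\|y^*\|\le R+\eta$, so $\operatorname{reg}F_w(x,0)\le R/\varepsilon$ by (2.1). With $K$ from Lemma 2.1, the set in (3.1) therefore lies in

$$(\operatorname{rge}F\setminus K)\cup\{w\in K\mid d_K(w)<R/\tau\},$$

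which proves (3.1).

For optimality, take an admissible $K$ and $\varepsilon>0$. Put $F(x):=\{w\in K\mid d_K(w)\ge\varepsilon x\}$ for $x\in[0,1]$, and $F(x):=\emptyset$ for other real $x$. This multifunction is admissible, and it is not regular at points with $d_K(w)=0$. If $0<d_K(w)<\varepsilon$, then $\inf_{\|y\|\le s}d_K(w+y)=d_K(w)-s$ for small $s>0$. Hence $\operatorname{reg}F_w(x,0)\ge1/\varepsilon$ at $x=d_K(w)/\varepsilon$. Letting $\tau\uparrow1/\varepsilon$ shows that any valid constant in (3.1) is at least $\varepsilon^{-1}\mu\{w\in K\mid d_K(w)<\varepsilon\}$.

Finally, let $\Gamma=\infty$, so that $\varkappa=\infty$. By Chebyshev's inequality there are $g_n\in\mathcal G$ such that

$$A:=\{w\mid-1/n<g_n(w)<0\text{ for all }n\}\quad\text{satisfies}\quad\mu(A)\ge1-\delta.\tag{3.2}$$

The admissible set $K:=\bigcap_n\{g_n\le0\}$ contains $A$, and $d_K=0$ on $A$. $\triangle$

We turn to formula (1.1). Say that $(\mu,P)$ *splits* if there are continuous linear projections $\Pi_k$ of finite rank on $W$ such that:

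- $\Pi_k\Pi_{k+1}=\Pi_k$, and $\Pi_kw\to w$ almost surely;
- $\Pi_kw$ and $w-\Pi_kw$ are independent;
- $(I-\Pi_k)P\subset P$.

This holds for product measures on $\mathbb R^{\mathbb N}$ with the coordinate cones of Section 4. It also holds for every centered Gaussian measure with $P=\{0\}$, by its series expansion along an orthonormal basis of continuous functionals [18, Section 3.5]. Noncentered Gaussian measures reduce to this case by translation.

**Theorem 3.2 (almost sure pointbased formula for the exact bound).** *Suppose that $(\mu,P)$ splits and $\Gamma<\infty$, and let $F$ be admissible. Then for almost every $w\in\operatorname{rge}F$ we have*

$$\operatorname{reg}F_w(x,0)=\|D^*F_w^{-1}(0,x)\|<\infty\quad\text{for all }x\in F^{-1}(w),\tag{3.3}$$

*and the supremum defining the coderivative norm is attained.*

**Proof.** By Lemma 2.1 it suffices to treat almost every point of an admissible $K\subset F(RB_X)$. The spaces $Y_k:=Y\cap\ker\Pi_k$ are closed, of finite codimension in $Y$, and decreasing. On $K$ put

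$$d_k(w):=\sup\{\varepsilon\ge0\mid w+\varepsilon B_{Y_k}\subset K\}.$$

These Borel functions increase to a limit $d_\infty\ge d_K$. We claim that

$$d_\infty=\infty\quad\text{almost everywhere on }K.\tag{3.4}$$

Fix $\alpha\ge0$ and $\varepsilon>0$ with $\Gamma\varepsilon<1$, and let

$$A_k:=\{w\in K\mid\alpha\le d_k(w)<\alpha+\varepsilon\},\qquad A:=\{w\in K\mid\alpha<d_\infty(w)<\alpha+\varepsilon\}.$$

For $u\in\Pi_kW$, the set $K_u:=\{w\mid u+(I-\Pi_k)w+\alpha B_{Y_k}\subset K\}$ is admissible. Since $I-\Pi_k$ is the identity on $Y_k$, the inclusion $u+(I-\Pi_k)w\in A_k$ implies $w\in K_u$ and $d_{K_u}(w)<\varepsilon$. Independence now gives $\mu(A_k\mid\Pi_kw)\le\Gamma\varepsilon$, and hence

$$\mu(A\mid\Pi_kw)\le\Gamma\varepsilon+\mu(A\setminus A_k\mid\Pi_kw).$$

Each point of $A$ lies in $A_k$ for all large $k$, so the last term tends to zero in $L^1$. The left-hand side tends to $\mathbf 1_A$ by martingale convergence. Thus $\mathbf 1_A\le\Gamma\varepsilon<1$ almost everywhere, and $\mu(A)=0$. Countably many intervals $(\alpha,\alpha+\varepsilon)$ cover $(0,\infty)$, and $d_K>0$ almost everywhere on $K$. This proves (3.4).

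Fix $w\in K$ with $d_K(w)>0$ and $d_\infty(w)=\infty$, and take any $x\in F^{-1}(w)$. Let $\Lambda:=D_1^*F_w^{-1}(0,x)(B_{X^*})$ and $R':=R+\|x\|+1$. Every $y^*\in\Lambda$ satisfies $\langle y^*,y\rangle\le R'$ whenever $w+y\in K$. Therefore

$$\|y^*\|\le R'/d_K(w),\qquad d(y^*;Y_k^\perp)=\|y^*|_{Y_k}\|\le R'/d_k(w).$$

Each $Y_k^\perp$ is finite-dimensional, so $\Lambda$ is relatively compact in the norm of $Y^*$.

By (2.1), choose $\varepsilon_n\downarrow0$ and $y_n^*\in D^*_{\varepsilon_n}F_w^{-1}(0,x)(x_n^*)$ with $\|x_n^*\|\le1$ and $\|y_n^*\|\to\operatorname{reg}F_w(x,0)$. Along a subsequence, $y_n^*\to y^*$ in norm and $x_n^*\to x^*$ weak*. Then $y^*\in D^*F_w^{-1}(0,x)(x^*)$, $\|x^*\|\le1$ and $\|y^*\|=\operatorname{reg}F_w(x,0)$. The opposite inequality in (3.3) follows from (2.1). $\triangle$

## 4 Applications to Infinite Convex Systems

Let $W=\mathbb R^{\mathbb N}$ and $T\subset\mathbb N$. Let $P$ consist of the sequences that are nonnegative on $T$ and vanish off $T$. The admissible multifunctions then include the constraint systems

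$$F(x):=\{w\mid\langle a_i^*,x\rangle=w_i\ (i\notin T),\ \ f_i(x)\le w_i\ (i\in T)\}\quad\text{for }x\in S,\tag{4.1}$$

with $F(x):=\emptyset$ for $x\notin S$. Here $S$ is a closed convex subset of a separable Banach space $X$, $a_i^*\in X^*$, and the $f_i$ are proper, lower semicontinuous and convex.

We take $Y=\ell_p$ with $1<p\le\infty$ and $1/p+1/q=1$. Weighted norms reduce to this case by rescaling the constraints.

Let the $w_i$ be independent with log-concave densities $\rho_i$. Denote by $\Phi_i$, $Q_i$, $m_i$ and $\sigma_i$ their distribution functions, quantile functions, medians and standard deviations. On the interior of the support define the *two-sided hazard rate*

$$h_i:=\frac{\rho_i}{\min\{\Phi_i,1-\Phi_i\}}.$$

Put $J_i:=\mathbb R$ for $i\notin T$ and $J_i:=(-\infty,m_i]$ for $i\in T$, so that only the lower tail counts for an inequality. Set

$$\Theta(H):=\sum_i\mathbb E\big[\min\{1,h_i(w_i)/H\}^{2q};\ w_i\in J_i\big],\qquad M:=\inf\{H>0\mid\Theta(H)\le1/8\},$$

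with $\inf\emptyset:=\infty$. Finally, let $N:=0$ if $p\le2$, and

$$N:=\Big(\sum_{i\notin T}\sigma_i^{-r}\Big)^{1/r},\qquad r:=\frac{4q}{4-q},\qquad\text{if }p>2.$$

**Theorem 4.1 (perimeter constant for independent log-concave data).** *In this setting there are $c,C>0$, depending only on $p$, such that*

$$c(M+N)\le\Gamma\le C(M+N).$$

*The same holds for finitely many coordinates.*

The lower bound rests on the following construction.

**Lemma 4.2 (random polyhedra with large perimeter).** *Let $f_\theta$ be finitely many polyhedral convex functions with slopes in $P^\circ$, and let $(\nu_\theta)$ be a probability vector. Suppose that $L:=\sum_\theta\nu_\theta e^{f_\theta}$ satisfies $\mathbb EL^2\le A(\mathbb EL)^2<\infty$. Suppose also that $\|\nabla f_\theta(w)\|_*\ge\lambda>0$ with probability at least $\alpha>0$ under the tilted law $\nu_\theta e^{f_\theta(w)}\mu(dw)/\mathbb EL$. Then $\Gamma\ge\lambda\alpha^2/(7A)$.*

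**Proof.** We may assume that $\mathbb EL=1$ and all $\nu_\theta>0$. Let $L'(w)$ be the part of the sum $L(w)$ over those $\theta$ with $\|\nabla f_\theta(w)\|_*\ge\lambda$. Then $L'\le L$ and $\mathbb EL'\ge\alpha$.

Take independent standard exponential variables $E_\theta$, independent of $w$, and put $g:=\max_\theta(f_\theta+\log\nu_\theta-\log E_\theta)$. Given $w$, the variable $e^{-g(w)}$ is exponential with rate $L(w)$. It is independent of the maximizing index, which equals $\theta$ with probability $\nu_\theta e^{f_\theta(w)}/L(w)$.

Consider the event that $u\le e^{-g(w)}<eu$ and the maximizing function has gradient of norm at least $\lambda$. Its probability is

$$\mathbb E\Big[\frac{L'}{L}\big(e^{-uL}-e^{-euL}\big)\Big]\ge(e-1)u\,\mathbb E[L'e^{-euL}]\ge(e-1)u(\alpha-euA).$$

For $u=\alpha/(2eA)$ this exceeds $\alpha^2/(7A)$. Fix values of the $E_\theta$ for which the event has at least this $\mu$-measure. On the event, $w$ lies in the admissible set $K:=\{g\le-\log u\}$, and the subgradient inequality gives $d_K(w)<1/\lambda$. $\triangle$

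**Proof of Theorem 4.1.** Continuous linear functionals on $\mathbb R^{\mathbb N}$ are finitely supported. By (2.2) and monotone convergence, we may therefore assume that there are finitely many coordinates. Then $H:=M$ is positive and finite, and $\Theta(H)=1/8$. The constants $c,C$ below may change from line to line.

We use three standard facts about log-concave laws on the line [15, 16]. The function $I_i:=\rho_i\circ Q_i$ is positive and concave on $(0,1)$. The number $b_i:=\rho_i(m_i)$ satisfies $1/12\le\sigma_i^2b_i^2\le1/2$. Standardized log-concave variables have uniformly exponential tails.

Concavity of $I_i$ shows that $h_i$ does not decrease as one moves away from $m_i$, and that

$$h_i\ge2b_i\ \text{ everywhere},\qquad h_i\le8b_i\ \text{ on }[Q_i(1/4),Q_i(3/4)].\tag{4.2}$$

*Step 1: one-dimensional estimates.* For $t=Q_i(s)$ put

$$t^\pm:=Q_i\big(s\pm\tfrac12\min\{s,1-s\}\big),\qquad\tau(t):=\frac1{3h_i(t)}.$$

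Concavity gives $I_i\le\frac32I_i(s)$ between these two quantile levels. Since $Q_i'=1/I_i$, it follows that $|t^\pm-t|\ge\tau(t)$.

For a convex function $u$ on the interior of the support, let $\omega_u(t):=|u(t^+)-u(t)|+|u(t^-)-u(t)|$. Then

$$u(t+\tau)+u(t-\tau)-2u(t)\le\omega_u(t),\qquad|u'(t)|\le3h_i(t)\omega_u(t).\tag{4.3}$$

Here and below derivatives are taken from the right. The maps $s\mapsto s\pm\frac12\min\{s,1-s\}$ have slope at least $1/2$, so

$$\|\omega_u(w_i)\|_{L^2}\le2(1+\sqrt2)\sqrt{\operatorname{Var}u(w_i)}.\tag{4.4}$$

*Step 2: the upper bound.* Let $0<\lambda<\Gamma$. Take $Z$ from (2.2) and Lemma 2.2, and put $f:=(Z+1)_+/4$. This function is polyhedral, convex, nonnegative, and nonincreasing in $w_i$ for $i\in T$. By (2.3),

$$\mathbb Ee^{2f}\le C,\qquad\mu\{\|\nabla f\|_q=\lambda/16\}\ge1/2.\tag{4.5}$$

Write $D_i:=\partial_if$. The functions $G_i(t):=\mathbb E[e^f\mid w_i=t]$ and $g_i(t):=\mathbb E[f\mid w_i=t]$ are convex and finite on the interior of the support. By independence and Bessel's inequality, $\sum_i(\operatorname{Var}G_i+\operatorname{Var}g_i)\le C$. Put $\omega_i:=\omega_{G_i}+\omega_{g_i}$ and $\Omega_i:=\omega_i+\|\omega_i\|_{L^2}$. Then (4.4) gives

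$$\sum_i\|\Omega_i\|_{L^2}^2\le C.\tag{4.6}$$

From $f(w\pm\tau e_i)\ge f(w)\pm\tau D_i$, $e^f\ge1$ and (4.3) we get

$$2\,\mathbb E[\cosh(\tau(t)D_i)-1\mid w_i=t]\le\omega_i(t).$$

Consequently, for $k=2$, and for $k=q$ if $q\ge2$,

$$\mathbb E[|D_i|^k\mid w_i]\le Ch_i^k\omega_i.\tag{4.7}$$

If $i\in T$, then $D_i\le0$, so $\mathbb E[|D_i|\mid w_i]=|g_i'|\le3h_i\omega_i$. Since $z^q\le z+z^2$ for $z\ge0$ and $1\le q\le2$, estimate (4.7) with $k=q$ holds for all $q\ge1$ when $i\in T$.

The remaining case is $i\notin T$ and $q<2$. Let $\widetilde D_i$ be the value of $D_i$ after $w_i$ is replaced by $m_i$. Both $D_i$ and $g_i'$ are nondecreasing in $w_i$. Comparing their values at $m_i$ with those on the two middle quartile intervals, and using (4.2), (4.3) and (4.7), we obtain

$$\mathbb E\widetilde D_i^{\,2}\le Cb_i^2\|\omega_i\|_{L^2},\qquad|g_i'(m_i)|\le Cb_i\|\omega_i\|_{L^2}.\tag{4.8}$$

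Given $w_i$, the difference $D_i-\widetilde D_i$ has constant sign. Thus $\Delta_i:=|D_i-\widetilde D_i|$ satisfies

$$\mathbb E[\Delta_i\mid w_i]=|g_i'(w_i)-g_i'(m_i)|\le Ch_i\Omega_i,\qquad\mathbb E[\Delta_i^2\mid w_i]\le Ch_i^2\Omega_i,$$

and so $\mathbb E[\Delta_i^q\mid w_i]\le Ch_i^q\Omega_i$. Moreover, (4.6), (4.8) and Hölder's inequality give

$$\sum_{i\notin T}\mathbb E|\widetilde D_i|^q\le C\sum_{i\notin T}b_i^q\|\omega_i\|_{L^2}^{q/2}\le CN^q.$$

To combine these estimates, put $\widehat w_i:=w_i$ for $i\notin T$, and $\widehat w_i:=Q_i(\min\{\Phi_i(w_i),1-\Phi_i(w_i)\})$ for $i\in T$. For $i\in T$, replacing $w_i$ by $\widehat w_i$ does not decrease $|D_i|$. In both cases $\widehat w_i$ has the law of $w_i$ conditioned on $J_i$.

The event that $h_i(\widehat w_i)\le H$ for all $i$ has probability at least $1-2\Theta(H)=3/4$. It therefore meets the event in (4.5) in a set of probability at least $1/4$. Hence

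$$\frac14\Big(\frac\lambda{16}\Big)^q\le\sum_i\mathbb E\big[|D_i|^q;\ h_i(\widehat w_i)\le H\big]\le CN^q+C\sum_i\mathbb E\big[h_i^q\Omega_i;\ w_i\in J_i,\ h_i\le H\big].$$

By the Cauchy–Schwarz inequality and (4.6), the last sum is at most $CH^q\Theta(H)^{1/2}$. This proves $\Gamma\le C(M+N)$.

*Step 3: the bound $\Gamma\ge cM$.* Either the lower or the upper halves of the laws contribute at least $1/16$ to $\Theta(H)$. We treat the lower halves, using nonincreasing functions. The other case is symmetric and involves only indices $i\notin T$, for which the signs of the slopes are unrestricted.

For $k\ge1$ put $t_{ik}:=Q_i(2^{-k})$ and $y_{ik}:=\min\{1,h_i(t_{ik})/H\}^q$, and let $y_{i0}:=0$. The numbers $y_{ik}$ are nondecreasing in $k$. Monotonicity of $h_i$ gives $1/16\le\sum_{i,k}2^{-k}y_{ik}^2\le1/4$. Choose $k_0$ so large that the numbers $S_i:=\sum_{k\le k_0}2^{-k}y_{ik}^2$ satisfy

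$$1/32\le\sum_iS_i\le1/4.$$

Define $\psi_{i0}:=0$ and $\psi_{ik}(t):=\frac H4y_{ik}^{1/q}(t_{ik}-t)_+$. Let the indices $\theta_i$ be independent, with $\Pr(\theta_i=k)=\nu_{ik}:=y_{ik}-y_{i,k-1}$ for $1\le k\le k_0$ and the remaining mass at $0$. Put $f_\theta(w):=\sum_i\psi_{i\theta_i}(w_i)$. The function $L$ of Lemma 4.2 is the product of the independent factors

$$L_i=1+\sum_{k=1}^{k_0}\nu_{ik}U_{ik},\qquad U_{ik}:=e^{\psi_{ik}(w_i)}-1.$$

For $t<t_{ik}$, integration of $h_i=\Phi_i'/\Phi_i$ gives $h_i(t_{ik})(t_{ik}-t)\le\log(2^{-k}/\Phi_i(t))$. In terms of the uniform variable $s=\Phi_i(w_i)$, this yields $0\le U_{ik}\le(2^{-k}/s)^{1/4}\mathbf 1_{\{s<2^{-k}\}}$. Therefore

$$\mathbb EU_{ik}U_{il}\le2\cdot2^{-(k+l)/2}\,2^{-|k-l|/4}.$$

The kernel $2^{-|k-l|/4}$ has bounded row sums, and $\nu_{ik}\le y_{ik}$, so $\mathbb E(L_i-1)^2\le CS_i$. It follows that $1\le\mathbb EL_i\le C$ and

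$$\mathbb EL^2/(\mathbb EL)^2\le\prod_i(1+CS_i)\le C.$$

Under the tilted law the pairs $(\theta_i,w_i)$ remain independent. The variable $\zeta:=(4\|\nabla f_\theta(w)\|_q/H)^q$ is the sum of the independent variables $y_{i\theta_i}\mathbf 1_{\{w_i<t_{i\theta_i}\}}\in[0,1]$, understood as zero when $\theta_i=0$. Summation by parts bounds its tilted mean from below:

$$\mathbb E\zeta\ge c\sum_i\sum_{k=1}^{k_0}2^{-k}\nu_{ik}y_{ik}\ge\frac c2\sum_i\sum_{k=1}^{k_0}2^{-k}(y_{ik}^2-y_{i,k-1}^2)\ge\frac c4\sum_iS_i.$$

Since $\mathbb E\zeta^2\le(\mathbb E\zeta)^2+\mathbb E\zeta$, the Paley–Zygmund inequality shows that $\|\nabla f_\theta\|_q\ge cH$ with tilted probability at least $c$. Lemma 4.2 gives $\Gamma\ge cM$.

*Step 4: the bound $\Gamma\ge cN$.* Assume $N>0$. For $i\notin T$ put $z_i:=(w_i-\mathbb Ew_i)/\sigma_i$ and $\beta_i:=c_0(\sigma_iN)^{-r/4}$, so that $\sum_i\beta_i^4=c_0^4$. Take independent uniform signs $\theta_i$ and let $f_\theta:=\sum_{i\notin T}\theta_i\beta_iz_i$. Then $L=\prod_i\cosh(\beta_iz_i)$.

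If the absolute constant $c_0>0$ is small, the exponential tails give $\mathbb E(\cosh(\beta_iz_i)-1)^2\le C\beta_i^4$. Hence $\mathbb EL^2\le C(\mathbb EL)^2$. Since $q+qr/4=r$, every $f_\theta$ has gradient of $\ell_q$-norm $c_0N$. Lemma 4.2 completes the proof. $\triangle$

**Corollary 4.3 (explicit criterion for countable systems).** *In the setting of this section, the following are equivalent.*

**(a)** *Almost surely $\sum_ih_i(w_i)^{2q}\mathbf 1_{\{w_i\in J_i\}}<\infty$, and, if $p>2$, also $\sum_{i\notin T}\sigma_i^{-r}<\infty$.*

**(b)** *Every system* (4.1) *is regular at almost every feasible $w$.*

**(c)** *Every admissible $F$ satisfies* (3.3) *at almost every $w\in\operatorname{rge}F$.*

*If* (a) *fails and $p<\infty$, then for every $\delta>0$ there is an admissible $F:\mathbb R\rightrightarrows W$, regular at every point of its range, such that with probability at least $1-\delta$*

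$$w\in F(0),\qquad\operatorname{reg}F_w(0,0)\ge1,\qquad\|D^*F_w^{-1}(0,0)\|=0.$$

**Proof.** By Kolmogorov's three-series theorem, the first condition in (a) means $\Theta(1)<\infty$. By dominated convergence this is equivalent to $M<\infty$. So (a) is equivalent to $\Gamma<\infty$, and Theorem 3.2 gives (a)$\Rightarrow$(c)$\Rightarrow$(b).

Suppose (a) fails, and take $K$ from Theorem 3.1(ii). Choose a weighted $\ell_2$ space $X\subset W$ of full measure. In (4.1), let $S:=K\cap X$, and let the $a_i^*$ and $f_i$ be the coordinate functionals. Then $K\cap X\subset\operatorname{rge}F\subset K$, so (b) fails.

For the last assertion, note that (a) still fails after finitely many coordinates are deleted. We may thus choose the functions $g_n$ in (3.2) to depend only on the coordinates $i>n$. Put

$$\psi:=\max\{0,\sup\nolimits_ng_n\},\qquad F(x):=\{w\mid\psi(w)\le x\}.$$

Then $F$ is admissible. It is regular on its range because $\psi(w+y)\le\psi(w)+\|y\|$.

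Let $w$ belong to the set $A$ in (3.2). Then $\psi(w)=0$ and $\sup_{\|y\|\le s}\psi(w+y)=s$, so $\operatorname{reg}F_w(0,0)\ge1$. A finitely supported $y$ affects only finitely many $g_n$, all negative at $w$. Hence $\psi(w+sy)=0$ for small $|s|$. Every coderivative element $y^*$ therefore vanishes on the finitely supported sequences, which are dense in $\ell_p$. $\triangle$

**Example 4.4 (equalities, inequalities and the shape of the noise).** Let the $w_i$ be affine images of one fixed law. For Gaussian, Laplace and logistic laws, the hazard rate is bounded away from zero and has all moments. For a uniform law it is the reciprocal of the distance to the nearer endpoint. Condition (a) becomes:

| Law | Perturbations | Necessary and sufficient condition |
|---|---|---|
| Gaussian, Laplace, logistic | $\ell_2$ | $\sum_i\sigma_i^{-4}<\infty$ |
| Gaussian, Laplace, logistic | $\ell_\infty$ | $\sum_{i\in T}\sigma_i^{-2}+\sum_{i\notin T}\sigma_i^{-4/3}<\infty$ |
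| uniform | $\ell_p$, $1<p\le\infty$ | $\sum_i\sigma_i^{-1}<\infty$ |

The second row quantifies the observation of [1] that equality constraints make infinite systems harder: their exponent is $4/3$, against $2$ for inequalities. Under that condition, almost every feasible instance of (4.1) has a point $\widehat x\in S$ that satisfies the equalities and $\sup_{i\in T}(f_i(\widehat x)-w_i)<0$. No interiority of $S$ is assumed.

For $n$ coordinates of unit variance, $T=\emptyset$ and $p=2$, Theorem 4.1 gives the order $n^{1/4}$ of [7, 8] for Gaussian data, and the order $n$ for uniform data.

**Concluding Remarks.** Theorem 3.1 holds for every log-concave law. The proof of Theorem 3.2 uses the splitting condition, and we do not know whether $\Gamma<\infty$ implies (3.3) without it. Separability of $X$ and countability of the system in Section 4 are also genuine restrictions of our proofs. The conclusions on almost sure regularity and on (3.3) pass to every law that is absolutely continuous with respect to $\mu$.
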